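\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmin}{\underline{\tau}}
\newcommand{\tmax}{\overline{\tau}}

\begin{document}

\title{Feedback Stabilization for Re-entrant PDE-ODE Production Networks\\
under Arbitrary Non-idling Dispatching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study production networks in which transport equations (PDE) are coupled by queues (ODE) and several production steps may share a processor. Such networks can be unstable below capacity. We prove that controlling the inflow suffices to remove the instability. If the transport times are positive and known, every plan with loads strictly below capacity is exponentially stabilized, uniformly on bounded sets of initial data, by a single feedback law for all non-idling dispatching rules. The law measures only whether some queue is non-empty, and it is robust to breakdowns.

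We then discretize the material into lots of size $h$, with fixed routes and exponential processing times. Inflow control attains every feasible throughput up to a loss $O(1/\ln(1/h))$ under all non-idling rules. This order is optimal: for a line with six steps we construct a preemptive rule against which no release policy does better. With exponentially distributed instead of constant transport times, the loss drops to $O(\sqrt{h\ln(1/h)})$.
\end{abstract}

\section{Introduction}
Transport equations are an established description of the flow of goods through a factory \cite{ADR}. On networks they are linked by ordinary differential equations for queues \cite{GHK}, and several classes of goods may compete for one processor \cite{DGHK}. Baumg\"artner, G\"ottlich and Knapp \cite{BGK} investigated the feedback stabilization of this PDE-ODE model for a serial line, with the inflow as the only control. Their work continues the Lyapunov theory of hyperbolic boundary control \cite{BC} and its numerical counterpart \cite{BH}. Related results for models without queues can be found in \cite{BCH,CW}.

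The present article treats general networks, including re-entrant ones, where a product visits a processor more than once. A dispatching rule must then decide which step is served. Natural rules, including first-in first-out, can be unstable although every processor has spare capacity \cite{Br94,KS,LK,RS}. The general remedies act inside the factory: they supervise the dispatching or place regulators between the steps \cite{Br98,Hu,KS}. Simulations suggest that the release of new material can matter more than dispatching \cite{We}, and admission thresholds have been analyzed for round-robin service \cite{MW}. In general, however, the inflow is known to be too weak a control. Keeping the work in process constant can leave the bottleneck idle \cite{HN}. Moreover, two steps at different processors can exclude each other and form a \emph{virtual station} \cite{DV}, which limits the throughput whatever is released.

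These obstructions concern models without transport times. We show that transport changes the answer.
\begin{itemize}
\item In the PDE-ODE model with positive transport times, the inflow stabilizes every strictly subcritical plan in every network, simultaneously for all non-idling dispatching rules (Theorem \ref{th:cont}). The controller knows the network parameters, including the exact transport times. It measures one binary signal.
\item For stochastic lots of size $h$ on fixed routes, the inflow secures any feasible throughput up to a loss $O(1/\ln(1/h))$, again for all non-idling rules (Theorem \ref{th:up}). The logarithm cannot be improved in this generality (Theorem \ref{th:low}). The lower bound is proved for one family of lines and a specially constructed rule.
\item Random transport times can help. If they are exponential, the loss is $O(\sqrt{h\ln(1/h)})$ (Theorem \ref{th:disp}).
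\end{itemize}
To our knowledge, stabilization of all such networks by the inflow alone and the logarithmic law are new. Our law is a mixed feedback in the spirit of \cite{BGK}, since it distinguishes empty from non-empty queues. It forecasts where queues may appear and withholds the material that would meet them. Avoiding collisions by the choice of release times is familiar from direct routing \cite{BMMS}. The step-by-step estimates of bursts follow an idea of Cruz \cite{Cr}, and the amplification mechanism in the lower bound is that of \cite{KS,RS}.

Section \ref{sec:model} sets up the continuous and the discretized model. In Section \ref{sec:cont} we construct a Lyapunov function and the feedback law. Section \ref{sec:disc} contains the three throughput estimates for lots.

\section{Model Equations and Discretization}
\label{sec:model}
There are $K$ production steps. Each is assigned to one processor, and we write $k\in e$ if step $k$ belongs to processor $e$. One unit of material needs the processing time $m_k>0$ at step $k$, and we put $\mu_k=1/m_k$. The material then crosses a segment $[0,1]$ with velocity $v_k>0$. The transport times are $\tau_k=1/v_k$, with minimum $\tmin$ and maximum $\tmax$.

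Let $f$ be the vector of fluxes and $q$ the vector of queue loads. Let $a$ and $d$ be the inflows and outflows of the queues. With $\Lambda=\operatorname{diag}(v_k)$, the model reads
\begin{subequations}\label{eq:model}
\begin{align}
\partial_tf+\Lambda\partial_xf&=0, & f(t,0)&=d(t),\\
\dot q(t)&=a(t)-d(t), & a(t)&=Gf(t,1)+u(t).
\end{align}
The control $u\ge0$ is the release rate. The matrix $G$ is nonnegative with spectral radius $\operatorname{spr}(G)<1$, so splitting, merging and rework loops are allowed. The workload of processor $e$ is $w_e=\sum_{k\in e}m_kq_k$. On the dispatching we impose only
\begin{equation}\label{eq:nonidle}
q\ge0,\qquad d\ge0,\qquad \sum_{k\in e}m_kd_k\le1,\qquad
\sum_{k\in e}m_kd_k\ge1-b(t)\quad\text{if }w_e>0 .
\end{equation}
\end{subequations}
The measurable function $b$ has values in $[0,1]$. It describes losses of capacity and is unknown to the controller. For $b=0$, condition \eqref{eq:nonidle} says that no processor idles while it has work.

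Inequalities, positive parts and absolute values of vectors are taken componentwise. The initial data satisfy $0\le f_0\le\mu$ and $q_0\ge0$. A \emph{solution} consists of a locally Lipschitz $q$ and a measurable $d$ that satisfy \eqref{eq:model} almost everywhere, with $f$ given by characteristics. On an interval of length $\tmin$, the flux $f(t,1)$ is determined by the past. Hence a priority rule, for instance, produces a solution interval by interval. Our estimates hold for \emph{all} solutions.

A \emph{plan} is a constant release rate $\lambda\ge0$. Its flux is $z=(I-G)^{-1}\lambda$, and the load of processor $e$ is $\sum_{k\in e}m_kz_k$. The pair $(f,q)=(z,0)$ is a steady state exactly if no load exceeds one.

For the discretized model we assume \emph{fixed routes}: the steps are partitioned into finite sequences, and route $r$ is to be produced at rate $\lambda_r>0$. Material moves in lots of size $h$, and the system is initially empty. Processing times are independent and exponential, with mean $hm_k$ at step $k$. The subsequent transport takes the time $\tau_k$.

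A \emph{dispatching rule} selects, from the history of the whole system, the step that each processor serves. It may preempt, it never idles a processor that has work, and it serves the lots of one step in order of arrival. A \emph{release policy} selects from the history the times at which lots enter. If $D_r(t)$ lots of route $r$ have left by time $t$, the \emph{throughput loss} is
\begin{equation}\label{eq:loss}
\delta=\max_r\Big(1-\liminf_{t\to\infty}\frac{hD_r(t)}{\lambda_rt}\Big)^+ .
\end{equation}

\section{Feedback Stabilization for the Continuous System}
\label{sec:cont}
Throughout this section the plan is strictly subcritical. Thus, for some $\gamma>0$,
\begin{equation}\label{eq:sub}
\sum_{k\in e}m_kz_k\le1-2\gamma\qquad\text{for all }e.
\end{equation}
Constants $C$ depend only on the network and the plan. We use controls $u(t)=\kappa(t)\lambda$ with $0\le\kappa\le1$. The only measured signal is
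\[
\chi(t)=\begin{cases}1,&q(t)\ne0,\\0,&q(t)=0.\end{cases}
\]
For $t<0$ we set $\chi=0$ and $\kappa=1$. Since $\dot q=0$ almost everywhere on $\{q=0\}$, we have $d=a$ almost everywhere on that set.

\subsection{Lyapunov Stability}
We measure the distance to the steady state by
\[
E(t)=\|f(t,\cdot)-z\|_{L^2}^2+\|q(t)\|_1 .
\]
Unlike in \cite{BGK}, the queues enter with the first power. The reason is that working off a queue of size $\varepsilon$ changes the flux by order one during a time of order $\varepsilon$.

\begin{defi}\label{def:stab}
A feedback law is \emph{exponentially stabilizing} if there are $C,\nu>0$ such that every closed-loop solution with $b=0$ satisfies
\[
E(t)\le C\exp\Big(-\frac{\nu t}{1+E(0)}\Big)E(0),\qquad t\ge0 .
\]
\end{defi}
The factor $1/(1+E(0))$ cannot be avoided by any control, because $\|q(t)\|_1\ge\|q_0\|_1-t\|\mu\|_1$.

Our Lyapunov function counts the work still required by material that passed a processor while some queue was non-empty. The remaining material has the flux $\bar f$, which solves the transport equation with
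\[
\bar f(0,\cdot)=f_0,\qquad \bar f(t,0)=(1-\chi(t))\bar a(t),\qquad \bar a(t)=G\bar f(t,1)+u(t).
\]
Induction over intervals of length $\tmin$ gives $0\le\bar a\le a$ and $\hat f:=f-\bar f\ge0$. Let $p=(I-G^T)^{-1}m\ge m$ and $\tilde p=G^Tp=p-m$. Fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
e^{2\eta\tmax}\operatorname{spr}(G)<1,\qquad \tilde p_k(e^{\eta\tau_k}-1)\le m_k/2\quad\text{for all }k .
\end{equation}
The \emph{Lyapunov function candidate} is
\begin{equation}\label{eq:V}
V=V_1+V_2,\qquad V_1(t)=\sum_k\tilde p_k\tau_k\int_0^1e^{\eta\tau_k(1-x)}\hat f_k(t,x)\,dx,\qquad V_2(t)=p\cdot q(t).
\end{equation}

Propagation without queues is described by the matrix-valued measures
\[
S=G\operatorname{diag}(\delta_{\tau_1},\dots,\delta_{\tau_K}),\qquad R=\sum_{n\ge0}S^{*n},
\]
where $\delta_\tau$ is a Dirac mass and $*$ is convolution in time. The measure $R$ is purely atomic, with finitely many atoms in each bounded interval and total mass $(I-G)^{-1}$. By \eqref{eq:eta}, it integrates $e^{2\eta t}$. We also need the scalar measures
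\[
\pi=p^TR\lambda,\qquad \omega=\gamma^{-1}m^T(R*S)\mu .
\]
Their masses are denoted by $|\pi|$ and $|\omega|$. Note that $\omega$ is supported in $[\tmin,\infty)$. The initial data and the disturbance enter through
\[
g_k(t)=|f_{0,k}(1-v_kt)-z_k|\,\one_{[0,\tau_k)}(t),\qquad a^0=R*(Gg),\qquad \psi=\frac{(b+m\cdot a^0)^2}{4\gamma^2}.
\]

\begin{lem}\label{lem:basic}
Let $W=\gamma^{-1}\max_ew_e$. For every measurable $\kappa$ with values in $[0,1]$, every solution satisfies, for almost all $t\ge0$,
\begin{align}
|d-z|&\le a^0+R*\big(\chi\mu+(1-\kappa)\lambda\big),\label{eq:d}\\
\dot W&\le\omega*\chi-\chi+\psi,\label{eq:W}\\
\dot V&\le-\eta V_1+\chi\,\big(\pi*\kappa-\tfrac38\big)+C\psi .\label{eq:Vdot}
\end{align}
\end{lem}
\begin{proof}
We use a comparison principle. If $y$ and $y_0$ are locally bounded, vanish for $t<0$ and satisfy $y\le S*y+y_0$, then $y\le R*y_0$. This follows by iteration, since $S^{*n}*y$ vanishes for $t<n\tmin$.

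Put $\tilde a=a-z$ and $\tilde d=d-z$, extended by zero to $t<0$. From $z=Gz+\lambda$ we get
\[
|\tilde a-S*\tilde d+(1-\kappa)\lambda|\le Gg .
\]
Moreover $|\tilde d|\le\mu$, and $\tilde d=\tilde a$ where $\chi=0$. Hence $|\tilde d|\le|\tilde a|+\chi\mu$ and $\tilde d^+\le\tilde a^++\chi\mu$. The comparison principle for $|\tilde d|$ gives \eqref{eq:d}. For $\tilde a^+$ it gives
\[
a\le z+a^0+R*S*(\chi\mu).
\]
By \eqref{eq:nonidle}, \eqref{eq:sub} and the inequality $x\le\gamma+x^2/(4\gamma)$, we obtain on $\{w_e>0\}$
\[
\dot w_e\le-2\gamma+b+m\cdot a^0+\gamma\,\omega*\chi\le\gamma(\omega*\chi-1+\psi).
\]
This proves \eqref{eq:W} on $\{W>0\}$. On $\{W=0\}$ we have $\chi=0$ and $\dot W=0$ almost everywhere.

Next, the function $A=R*(\kappa\lambda)$ solves $A=\kappa\lambda+S*A$ on $\mathbb R$ and equals $z$ for $t<0$. Therefore $y=(\bar a-A)\one_{t\ge0}$ satisfies $y\le S*y+Gg$, and
\begin{equation}\label{eq:abar}
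p\cdot\bar a\le\pi*\kappa+p\cdot a^0 .
\end{equation}
Write $\hat d=\hat f(t,0)$. Then $\dot q=\chi\bar a+G\hat f(t,1)-\hat d$. Expressing $V_1$ along characteristics and differentiating gives
\[
\dot V_1=-\eta V_1+\sum_k\tilde p_k\big(e^{\eta\tau_k}\hat d_k-\hat f_k(t,1)\big).
\]
The terms at $x=1$ cancel in $\dot V$, so \eqref{eq:eta} yields
\[
\dot V\le-\eta V_1+\chi\,p\cdot\bar a-\tfrac12m\cdot\hat d .
\]
Where $\chi=1$ we have $\hat d=d$, and some processor has work. Thus $m\cdot\hat d\ge(1-b)\chi$. Now \eqref{eq:Vdot} follows from \eqref{eq:abar} and $p\cdot a^0+b/2\le C\sqrt\psi\le\frac18+C'\psi$.
\end{proof}

\subsection{Analytical Feedback Stabilization}
By \eqref{eq:Vdot}, we should make $\pi*\kappa$ small at the times when a queue is present. These times lie in the future and depend on the dispatching. Inequality \eqref{eq:W} allows us to forecast them by a single queue of capacity one that feeds itself through $\omega$.

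Fix $H>0$ with $\pi((H,\infty))\le\frac18$, and let $\Theta$ be the finite set of atoms of $R$ in $[0,H]$. Put
\[
M=\max\{2,\gamma^{-1}m\cdot(G\mu+\lambda)\},\qquad t_i=iH,\qquad J_i=[t_i,t_i+2H].
\]
At time $t_i$, $i\ge0$, the controller computes a load $y_i\ge0$ and an outflow $\varphi_i$ on $J_i$ from
\begin{equation}\label{eq:fore}
\dot y_i=\omega*\varphi_i-\varphi_i,\qquad
\varphi_i=\begin{cases}1,&y_i>0,\\ \min\{\omega*\varphi_i,1\},&y_i=0,\end{cases}
\qquad y_i(t_i)=M\int_{t_i-H}^{t_i}\chi\,dt,
\end{equation}
with the history $\varphi_i=\chi$ on $(-\infty,t_i)$. On each interval of length $\tmin$ this is a queue with known inflow, so the forecast is well defined. Note that $\varphi_0=0$. The \emph{feedback law} is
\begin{equation}\label{eq:law}
u(t)=\kappa(t)\lambda,\qquad \kappa(t)=1-\max_{\theta\in\Theta}\varphi_i(t+\theta),\qquad t_i\le t<t_{i+1}.
\end{equation}
On $[t_i,t_{i+1})$ it depends only on the values of $\chi$ before $t_i$. Closed-loop solutions are therefore obtained interval by interval as in Section \ref{sec:model}.

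The next lemma shows that the forecast misses few queues and is not too pessimistic.

\begin{lem}\label{lem:fore}
For all $i\ge0$ and $t\in J_i$,
\begin{align}
\int_{t_i}^t(\chi-\varphi_i)^+ds&\le C\Big(\one_{\{i=0\}}W(0)+\int_{t_i}^t\psi\,ds\Big),\label{eq:miss}\\
\int_{J_i}\varphi_i\,ds&\le C\int_0^{t_i}e^{-2\eta(t_i-s)}\chi(s)\,ds.\label{eq:size}
\end{align}
\end{lem}
\begin{proof}
Let $i\ge1$. If $\chi=1$ on all of $[t_{i-1},t_i]$, then $y_i(t_i)\ge2H$. In this case $\varphi_i=1$ almost everywhere on $J_i$, and \eqref{eq:miss} is trivial. Otherwise $W$ vanishes somewhere in $[t_{i-1},t_i]$. Since $a\le G\mu+\lambda$, we have $\dot W\le M\chi$, and hence $W(t_i)\le y_i(t_i)$. In proving \eqref{eq:miss} we may thus assume $(W-y_i)^+(t_i)=\one_{\{i=0\}}W(0)$.

We claim that almost everywhere on $J_i$
\[
\frac{d}{dt}(W-y_i)^++(\chi-\varphi_i)^+\le\omega*(\chi-\varphi_i)^++\psi .
\]
Where $W>y_i$ we have $\chi=1\ge\varphi_i$, and the claim follows by subtracting \eqref{eq:fore} from \eqref{eq:W}. Where $W\le y_i$ the derivative vanishes almost everywhere. There $\chi=1$ implies $y_i>0$ and $\varphi_i=1$, so the left side is zero.

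Let $Y(t)$ be the left side of \eqref{eq:miss}, with $Y=0$ before $t_i$. Integrating the claim gives
\[
Y(t)\le\one_{\{i=0\}}W(0)+\int_{t_i}^t\psi\,ds+|\omega|\,Y(t-\tmin).
\]
After $\lceil2H/\tmin\rceil$ iterations we obtain \eqref{eq:miss}.

Similarly, let $Z(t)=\int_{t_i}^t\varphi_i\,ds$, with $Z=0$ before $t_i$. Since $y_i\ge0$,
\[
Z(t)\le y_i(t_i)+\int_0^{t_i}\omega([t_i-s,\infty))\chi(s)\,ds+|\omega|\,Z(t-\tmin).
\]
We have $\omega([x,\infty))\le Ce^{-2\eta x}$, so the same iteration proves \eqref{eq:size}.
\end{proof}

\begin{theo}\label{th:cont}
Consider any network \eqref{eq:model} with $G\ge0$, $\operatorname{spr}(G)<1$ and positive transport times, and any plan satisfying \eqref{eq:sub}. Then the feedback law \eqref{eq:law} is exponentially stabilizing in the sense of Definition \ref{def:stab}. Moreover, for all data $0\le f_0\le\mu$, $q_0\ge0$, all disturbances $b$ and all $T\ge0$, every closed-loop solution satisfies
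\begin{equation}\label{eq:iss}
E(T)+\int_0^T\Big(\|f-z\|_{L^2}^2+\|u-\lambda\|_1+\chi\Big)dt\le C\Big(E(0)+\int_0^Tb^2\,dt\Big).
\end{equation}
\end{theo}
\begin{proof}
Put $\zeta=\sum_{i\ge0}\one_{J_i}(\chi-\varphi_i)^+$. Let $t\ge0$ and $\theta\in\Theta$. If $t-\theta\in[t_i,t_{i+1})$, then $t\in J_i$, and \eqref{eq:law} gives
\[
\chi(t)\kappa(t-\theta)\le\chi(t)(1-\varphi_i(t))=(\chi-\varphi_i)^+(t)\le\zeta(t).
\]
If $t-\theta<0$, then $t\in J_0$, and the same bound holds because $\varphi_0=0$. By the choice of $H$ we get $\chi\,(\pi*\kappa)\le\frac18\chi+|\pi|\zeta$. Thus \eqref{eq:Vdot} becomes
\begin{equation}\label{eq:Vclosed}
\dot V\le-\eta V_1-\tfrac14\chi+C(\zeta+\psi).
\end{equation}

For $0\le\sigma\le\eta$ write $[y]=\int_0^Te^{\sigma t}y(t)\,dt$. By Young's inequality, convolution with $R$ is bounded in the corresponding weighted $L^2$ norm, uniformly in $\sigma$ and $T$. In particular,
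\[
[\psi]\le C(E(0)+[b^2]).
\]
The weight varies by a bounded factor on each $J_i$, and almost every $t$ lies in at most two of these intervals. Summing \eqref{eq:miss} therefore gives $[\zeta]\le C(E(0)+[\psi])$. Also $\int_{t_i}^{t_{i+1}}(1-\kappa)\,dt\le|\Theta|\int_{J_i}\varphi_i\,dt$, so \eqref{eq:size} gives
\begin{equation}\label{eq:kappa}
[1-\kappa]\le C\int_0^Te^{\sigma s}\chi(s)\sum_{t_i\ge s}e^{-\eta(t_i-s)}ds\le C[\chi].
\end{equation}

Suppose now that
\begin{equation}\label{eq:sigma}
\sigma V_2\le\tfrac18\quad\text{on }[0,T].
\end{equation}
Then $\sigma V\le\eta V_1+\frac18\chi$. We multiply \eqref{eq:Vclosed} by $e^{\sigma t}$, integrate and use $V(0)=p\cdot q_0$. The result is
\[
e^{\sigma T}V(T)+\tfrac18[\chi]\le C(E(0)+[b^2]).
\]
By \eqref{eq:d}, \eqref{eq:kappa} and Young's inequality, $[\|d-z\|_2^2]$ obeys a bound of the same form. The profile $f(t,\cdot)$ consists of values of $d$ on $[t-\tmax,t]$ and, for $t<\tmax$, of values of $f_0$. Since $\|q\|_1\le CV$, we arrive at
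\begin{equation}\label{eq:final}
e^{\sigma T}E(T)+\big[\|f-z\|_{L^2}^2+(1-\kappa)+\chi\big]\le C(E(0)+[b^2]).
\end{equation}

Condition \eqref{eq:sigma} always holds for $\sigma=0$, which proves \eqref{eq:iss}. For $b=0$ this estimate shows $V_2\le CE(0)$ at all times. Hence \eqref{eq:sigma} also holds for $\sigma=\nu/(1+E(0))$, if $\nu\in(0,\eta]$ is small enough. Then \eqref{eq:final} is the required exponential estimate.
\end{proof}

\begin{rem}
If breakdowns occupy a fraction $\varepsilon$ of the time, then by \eqref{eq:iss} the controller withholds, in the long run, at most a fraction $C\varepsilon$ of the planned release.
\end{rem}

\subsection{An Example}
Transport times alone do not give stability. Take the network of \cite{KS,RS} with two products, each released at rate one. The first has step 1 at processor $A$ and step 2 at $B$. The second has step 3 at $B$ and step 4 at $A$. Let $m_1=m_3=\frac16$ and $m_2=m_4=\frac23$, so that both loads equal $\frac56$. Give priority to steps 2 and 4, and start from the steady flux with a single queue $q_1(0)=\varepsilon$.

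Step 1 then runs at rate $2$ for the time $\varepsilon$. When this burst reaches $B$, step 2 occupies that processor for the time $2\varepsilon$ and leaves $q_3=2\varepsilon$. The same happens in the opposite direction. The queue doubles in each passage until it exceeds $\tau_1+\tau_3$, however small $\varepsilon$ is. Under the feedback \eqref{eq:law}, all queues stay below $C\varepsilon$, and the total amount withheld is at most $C\varepsilon$.

\section{Feedback Stabilization for the Discretized Model}
\label{sec:disc}
With random processing times, small queues appear constantly and the law \eqref{eq:law} is no longer suitable. We ask instead how much throughput the inflow can secure. The plan is now only required to be \emph{feasible}: all loads are at most one.

In the proofs we put $L=1/h$ and stretch time by the factor $L$. Lots then have size one, the mean processing times are $m_k$, and the transport times are $L\tau_k$. We write $q_k$ for the number of lots at step $k$, including one in service. Since $\delta\le1$, upper bounds need only be proved for large $L$.

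\begin{theo}\label{th:up}
For every network with fixed routes and positive transport times, and every feasible plan, there is a constant $C$ with the following property. For each $h\le\frac12$ there is a release policy such that, under every dispatching rule,
\[
\delta\le\frac{C}{\ln(1/h)}\qquad\text{almost surely.}
\]
The policy observes only whether the system is empty.
\end{theo}
\begin{proof}
The policy works in cycles. A cycle starts with an empty system and releases the lots of route $r$ at the times $j/\lambda_r\le T$, $j\ge1$. Here $T=nL\tmin$, with $n$ chosen below. The cycle ends at the first time from $T$ on at which the system is empty.

Let $\xi_{k,j}$ be the processing time of the $j$th lot of the cycle at step $k$, and put
\[
\Delta=1+\max_{k,j}\Big|\sum_{i\le j}(\xi_{k,i}-m_k)\Big| .
\]
Any $j$ consecutive lots require $jm_k$ units of work at step $k$, up to an error $2\Delta$. Doob's inequality gives $\mathbb E\Delta\le C\sqrt T$.

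Let $Q(t)=\sup_{s\le t}\|q(s)\|_1$, with $Q=0$ for $t\le0$. Let $A_k(t)$ count the arrivals at step $k$ of route $r$, and let $T_k$ be the total transport time upstream of $k$. If $k'$ follows $k$, then $A_{k'}(t)=(A_k-q_k)(t-L\tau_k)$. Hence
\begin{equation}\label{eq:arr}
0\le\lambda_r(t-T_k)^+-A_k(t)\le1+KQ(t-L\tmin),\qquad t\le T.
\end{equation}
By feasibility, the work arriving at a processor during $[s,t]$ is at most $t-s+C(\Delta+Q(t-L\tmin))$. The processor does not idle, so its unfinished work at time $t$ is at most $C(\Delta+Q(t-L\tmin))$. The lots at step $k$ represent at least $m_k(q_k-1)-2\Delta$ units of this work. For some $C_0\ge1$ it follows that
\[
Q(t)\le C_0\big(\Delta+Q(t-L\tmin)\big)\quad(t\le T),\qquad\text{and so}\qquad Q(T)\le(2C_0)^n\Delta .
\]

By \eqref{eq:arr}, at most $C(L+Q(T))$ lots are present at time $T$. They need at most $C(L+Q(T)+\Delta)$ further work. After $T$, at each moment either some processor works or all remaining lots are in transport. The second alternative lasts at most $KL\tmax$ in total, as one sees by following the last lot to leave. The length of the cycle is therefore at most
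\[
T+C\big(L+(2C_0)^n\Delta\big).
\]
Choose $n=\lfloor\ln L/(4\ln(2C_0))\rfloor$, so that $(2C_0)^n\le L^{1/4}$. The bound then has expectation at most $T+CL$. The bounds for different cycles are independent and identically distributed, and they do not involve the dispatching. By the law of large numbers, the throughput of route $r$ is at least $\lfloor\lambda_rT\rfloor/(T+CL)\ge\lambda_r(1-C/n)$.
\end{proof}

\subsection{Optimality of the Logarithmic Rate}
One might expect that a policy which observes the full state does much better than periodic emptying. In general it does not. Consider the following line with one product, four processors and the plan $\lambda=1$:
\begin{equation}\label{eq:line}
\begin{array}{c|cccccc}
\text{step }k&1&2&3&4&5&6\\\hline
\text{processor}&P_A&A&B&P_B&B&A\\
m_k&1&\alpha&\beta&1&\alpha&\beta
\end{array}
\qquad\quad \tfrac12<\beta<1,\quad0<\alpha\le1-\beta .
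\end{equation}

\begin{theo}\label{th:low}
For the line \eqref{eq:line} there is $c=c(\alpha,\beta)>0$ with the following property. For all positive transport times and every $h>0$ there is a preemptive dispatching rule under which every release policy has
\[
\delta\ge\frac{c}{\ln(2+\tmax/h)}\qquad\text{almost surely.}
\]
\end{theo}

The rule amplifies bursts on all scales at once. A burst can be destroyed only by a comparable amount of idle time at $P_A$ or $P_B$, and this price becomes due every $O(\ln(2+\tmax/h))$ passages.

We first fix the notation. For $X\in\{A,B\}$ let $X'$ be the other of these two processors. Each $X$ has a \emph{fast} step with mean $\alpha$ and a \emph{slow} step with mean $\beta$. The fast step of $X$ is supplied by $P_X$. It supplies the slow step of $X'$ after the time $T_X$, where $T_A=L\tau_2$ and $T_B=L\tau_5$.

We realize the processing times by independent Poisson clocks on $\mathbb R$ with rates $1/m_k$. A ring completes a lot if the corresponding step is being served. The \emph{supply clock} of $X$ is the clock of $P_X$, delayed by the transport time from $P_X$ to $X$. Each of its rings at a nonnegative time either brings a lot to the fast step of $X$ or is \emph{lost}. Let $I$ be the counting measure of the lost rings of both supply clocks. Every finished lot has used one ring of each, and both clocks have rate one. Hence, almost surely,
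\begin{equation}\label{eq:budget}
\limsup_{t\to\infty}\frac{I([0,t])}{t}\le2\delta,\qquad
\limsup_{t\to\infty}\frac{q_2(t)+q_5(t)}{t}\le\delta .
\end{equation}

Fix $1<\varrho<\beta/(1-\beta)$ and put $c_1=\min\{1,1/\alpha-1/\beta\}>0$. Choose $\varepsilon>0$ so small that
\begin{equation}\label{eq:theta}
\vartheta:=1-2\varepsilon-5\varepsilon/c_1\qquad\text{satisfies}\qquad\vartheta/\varrho\ge1/\beta-1+5\varepsilon .
\end{equation}
Let $\ell_n=\ell_0\varrho^n$, where $\ell_0\ge1$ will be chosen in terms of $\alpha$ and $\beta$.

\begin{defi}[The dispatching rule]
A \emph{campaign of level $n$} at $X$ consists of a blocking phase of length $\ell_n$ followed by a clearing phase of length $\ell_{n+1}$. The slow step has priority during a blocking phase. At all other times the fast step has priority. Campaigns are started by calls:
\begin{enumerate}
\item Level $0$ is called at $A$ whenever no campaign is running there.
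\item A campaign of level $n$ at $X$ \emph{succeeds} if it completes its blocking phase with at least $\vartheta\ell_n$ lots at the fast step. It then calls level $n+1$ at $X'$, exactly $T_X$ time units later.
\end{enumerate}
A call is ignored if a campaign of at least the same level is running at that processor. Otherwise it starts a campaign and cancels the running one, if any. Simultaneous calls are treated in decreasing order of level.
\end{defi}

The rule does not idle and uses only the past. It makes finitely many calls in bounded time. Levels are even at $A$ and odd at $B$. Every campaign of level $n\ge1$ has a \emph{parent} of level $n-1$ that called it.

We call the clocks \emph{$n$-regular} on an interval if, in each subinterval of any length $x$,
\begin{itemize}
\item each supply clock rings at least $x-\varepsilon\ell_n$ times,
\item each fast clock rings at least $x/\alpha-\varepsilon\ell_n$ times,
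\item each slow clock rings at most $x/\beta+\varepsilon\ell_n$ times.
\end{itemize}

\begin{lem}\label{lem:succ}
Let a campaign of level $n$ start at $X$ at time $s$. Put $J=[s,s+\ell_n]$ and $J'=J-T_{X'}$. Assume that $J'\subset[0,\infty)$, that the clocks are $n$-regular on $J$ and $J'$, and that $I(J),I(J')\le\varepsilon\ell_n$. If $n=0$, assume also that the slow clock of $A$ does not ring in $J$. Then at least one of the following holds:
\begin{enumerate}
\item[(a)] a campaign of level greater than $n$ runs at $X$ at some time in $J$;
\item[(b)] a campaign of level greater than $n$ runs at $X'$ at some time in $J'$;
\item[(c)] a campaign of level greater than $n$ runs at $X'$ at the time $s+\ell_n+T_X$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that (a) and (b) fail, and write $\ell=\ell_n$. It suffices to show that the campaign succeeds, since then (c) holds whether or not its call is ignored.

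As (a) fails, the blocking phase is completed. If $n\ge1$, then $J'$ is the clearing phase of the parent. By parity, only a level of at least $n+1$ can cancel the parent, and this is excluded because (b) fails. If $n=0$, no campaign runs at $B$ during $J'$. In both cases the fast step of $X'$ has priority during $J'$. Its queue $Q$ at the start of $J'$ satisfies $Q\ge\vartheta\ell/\varrho$ if $n\ge1$.

Let $D(x)$ count the completions of this step in the first $x\le\ell$ time units of $J'$. If its queue is never empty in this period, then $D(x)\ge x/\alpha-\varepsilon\ell$. Otherwise let $y\le x$ be the supremum of the times at which it is empty. The initial $Q$ lots and at least $y-2\varepsilon\ell$ new ones are completed by time $y$. At least $(x-y)/\alpha-\varepsilon\ell$ are completed afterwards. In either case
\[
D(x)\ge\min\{x/\alpha,\;Q+x\}-3\varepsilon\ell .
\]

These lots reach the slow step of $X$ during $(s,s+x]$. For $n\ge1$, its queue at time $s+x$ is therefore at least
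\[
\min\Big\{\Big(\frac1\alpha-\frac1\beta\Big)x,\ \frac{\vartheta\ell}{\varrho}-\Big(\frac1\beta-1\Big)x\Big\}-4\varepsilon\ell .
\]
For $n=0$ it is at least $x-3\varepsilon\ell$, because the slow clock is silent. By \eqref{eq:theta}, the queue is positive for $5\varepsilon\ell/c_1\le x\le\ell$. During this period the fast step of $X$ is not served. It collects at least $\ell-5\varepsilon\ell/c_1-2\varepsilon\ell=\vartheta\ell$ lots, so the campaign succeeds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
All constants in this proof depend only on $\alpha$ and $\beta$. Define offsets $o_i$, $i\in\mathbb Z$, by $o_0=0$ and by $o_{i+1}-o_i=T_A$ for even $i$, $o_{i+1}-o_i=T_B$ for odd $i$. Put
\[
C_1=\frac{\varrho(1+\varrho)}{\varrho-1},\qquad C_2=C_1+1,\qquad U_{n,i}(t)=t+o_i+[-C_2\ell_n,C_2\ell_n].
\]

\emph{Step 1: good times.} Call $t$ \emph{good} if
\begin{enumerate}
\item[(G1)] the clocks are $n$-regular on $U_{n,i}(t)$ for all $n\ge0$ and $|i|\le n+1$, and
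\item[(G2)] the slow clock of $A$ does not ring in $U_{0,0}(t)$.
\end{enumerate}
By Doob's inequality, $n$-regularity fails on one of these windows with probability at most $C/\ell_n$, where $C$ does not depend on $\ell_0$. Fix $\ell_0$ so large that $\sum_n(2n+3)C/\ell_n\le\frac12$. Then (G1) has probability at least $\frac12$.

Deleting the rings of the slow clock of $A$ in $U_{0,0}(t)$ preserves (G1). It also produces the conditional law given (G2). Hence $t$ is good with probability at least
\[
p_0=\tfrac12\exp(-2C_2\ell_0/\beta).
\]
The clocks are stationary and ergodic, so the good times almost surely have density at least $p_0$. They do not depend on the release policy. We fix such a realization, for which \eqref{eq:budget} also holds.

\emph{Step 2: ascending through the levels.} Let $t\ge T_B+C_2\ell_0$ be good. A campaign of level $n$ starting at $s$ is \emph{near $t$} if
\[
|s-t-o_i|\le C_1\ell_n\quad\text{for some $i$ with $|i|\le n$ and $i\equiv n\pmod 2$.}
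\]
A campaign of level $n$ lasts at most $(1+\varrho)\ell_n$. Thus the one running at $A$ at time $t$ is near $t$, with $i=0$.

For a campaign near $t$ we have $J\subset U_{n,i}(t)$ and $J'\subset U_{n,i-1}(t)$. Also $J'\subset[0,\infty)$, by the existence of a parent if $n\ge1$ and by the choice of $t$ if $n=0$. Suppose that $I(J),I(J')\le\varepsilon\ell_n$. Then Lemma \ref{lem:succ} provides a campaign of level $n'>n$, with some starting time $s'$. Take $i'=i$, $i-1$ or $i+1$ in the cases (a), (b) or (c), respectively. Then $|i'|\le n'$, the parities agree, and
\[
|s'-t-o_{i'}|\le C_1\ell_n+(1+\varrho)\ell_{n'}\le(C_1/\varrho+1+\varrho)\ell_{n'}=C_1\ell_{n'} .
\]
So the new campaign is again near $t$.

If this procedure never stops, there are campaigns near $t$ of arbitrarily high level $n$. For large $n$, their parents have a fast queue of at least $\vartheta\ell_n/\varrho$ lots at a time at most $t+nL\tmax+C_1\ell_n\le2C_1\ell_n$. These times tend to infinity, because the queues are locally bounded. Then \eqref{eq:budget} gives $\delta\ge\vartheta/(2\varrho C_1)$, and we are done.

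We may therefore assume that every good $t\ge T_B+C_2\ell_0$ satisfies
\begin{equation}\label{eq:kill}
I(U_{n,i}(t))>\varepsilon\ell_n\qquad\text{for some $n\ge0$ and $|i|\le n+1$.}
\end{equation}

\emph{Step 3: counting the lost rings.} Let $c_2=\varepsilon/(C_2+1)$ and
\[
\mathcal M=\{x\in\mathbb R:\ I([x-r,x+r])>c_2r\ \text{ for some }r>0\}.
\]
There is an integer $1\le n_*\le C\ln(2+L\tmax)$ such that $\ell_n\ge(n+1)L\tmax$ for all $n\ge n_*$. If \eqref{eq:kill} holds with $n\ge n_*$, then $|o_i|\le\ell_n$, and so $t\in\mathcal M$. If it holds with $n<n_*$, then $t+o_i\in\mathcal M$ and $|i|\le n_*$. Thus $2n_*+1$ translates of $\mathcal M$ cover all large good times.

We may assume $\delta<c_2/5$. Let $y$ be large. For $x\in\mathcal M\cap[0,y]$, a radius $r\ge y$ would give $I([0,2r])>c_2r$, contrary to \eqref{eq:budget}. Hence the relevant intervals lie in $[-y,2y]$. Vitali's covering lemma gives
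\[
|\mathcal M\cap[0,y]|\le\frac{6}{c_2}\,I([0,2y]).
\]
By \eqref{eq:budget}, the upper density of $\mathcal M$ is at most $24\delta/c_2$. We conclude that $p_0\le24(2n_*+1)\delta/c_2$, which is the assertion.
\end{proof}

\begin{rem}
By Theorems \ref{th:up} and \ref{th:low}, the smallest loss that the inflow can guarantee for the line \eqref{eq:line} against all dispatching rules has the exact order $1/\ln(1/h)$. To guarantee a small loss $\delta$, the longest transport segment must hold $e^{\Theta(1/\delta)}$ lots. The proof of the lower bound is pathwise, so it also applies to a release policy that knows all clocks in advance.
\end{rem}

\subsection{Dispersive Transport}
Bursts can be amplified because the transport equation preserves their shape. We now replace the constant transport times by independent exponential times with the same means $\tau_k$. The mean content $Z_k$ of a segment then obeys $\dot Z_k=d_k-v_kZ_k$, which is the semi-discrete upwind scheme with a single cell.

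\begin{theo}\label{th:disp}
For every network with fixed routes and independent exponential transport times of positive mean, and every feasible plan, there is a constant $C$ with the following property. For each $h\le\frac12$ there is a release policy such that, under every dispatching rule,
\[
\delta\le C\sqrt{h\ln(1/h)}\qquad\text{almost surely.}
\]
\end{theo}
\begin{proof}
We use the cycles from the proof of Theorem \ref{th:up}, with $T=L^2$ and the reduced release rates $\tilde\lambda_r=(1-C_3\varepsilon)\lambda_r$. Here
\[
\varepsilon=C_4\sqrt{\ln L/L},\qquad\sigma=200\,\varepsilon^{-1}\ln L=200\,C_4^{-2}\,\varepsilon L .
\]
The constants $C_3$ and $C_4\ge15$ are chosen below, and the constants $C$ do not depend on them. For large $L$ we have $1\le\sigma\le\varepsilon L$, and $\varepsilon$ is small.

Consider one cycle, conditionally on the past. Let $Z_k$ be the number of lots in transport behind step $k$, and let $B_k$ be the time spent on serving step $k$. Counting processes with continuous compensators and no common jumps can be written, on an enlarged probability space, as independent unit Poisson processes evaluated at their compensators \cite{BN}. We apply this to the completions $D_k$ and to the exits from the segments. Their compensators are $B_k(t)/m_k$ and $\int_0^tZ_k/(L\tau_k)\,ds$, and these stay below $L^4$ for $t\le T$.

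With probability at least $1-L^{-1}$, each of the $2K$ unit processes $Y$ satisfies
\begin{equation}\label{eq:poi}
|Y(y)-Y(x)-(y-x)|\le\varepsilon(y-x)+\sigma\qquad(0\le x\le y\le L^4).
\end{equation}
Indeed, for fixed integers $x,y$ and with $\sigma/2$ in place of $\sigma$, Bernstein's inequality bounds the failure probability by $2e^{-\varepsilon\sigma/8}=2L^{-25}$. A union bound and the monotonicity of $Y$ give \eqref{eq:poi}.

Assume \eqref{eq:poi}. Let $t^*$ be the minimum of $T$ and the first time at which some queue has at least $\varepsilon L$ lots. Up to $t^*$ all queues are at most $2\varepsilon L$. We claim that the arrivals at each step $k$ of route $r$ satisfy
\begin{equation}\label{eq:rate}
A_k(t)-A_k(s)\le\lambda^{(k)}(t-s)+\sigma\quad(0\le s\le t\le t^*),\qquad\text{with }\lambda^{(k)}\le\tilde\lambda_r+C\varepsilon .
\end{equation}
For the first step this holds with $\lambda^{(k)}=\tilde\lambda_r$. Suppose that it holds for $k$. Then
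\[
D_k(t)-D_k(s)\le\lambda^{(k)}(t-s)+3\varepsilon L .
\]
Put $Z^*=L\tau_k\lambda^{(k)}/(1-\varepsilon)$. While $Z_k>Z^*$ on $(s,t]$, at least $\lambda^{(k)}(t-s)-\sigma$ lots leave the segment, by \eqref{eq:poi}. Each excursion above $Z^*$ starts at a value of at most $Z^*+1$, so $Z_k\le Z^*+5\varepsilon L$. A second use of \eqref{eq:poi} gives \eqref{eq:rate} for the next step, with the rate
\[
(1+\varepsilon)\Big(\frac{\lambda^{(k)}}{1-\varepsilon}+\frac{5\varepsilon}{\tau_k}\Big).
\]
This proves the claim.

Let processor $e$ be busy on $(s,t]\subset[0,t^*]$. By \eqref{eq:poi}, $\sum_{k\in e}m_kD_k$ increases by at least $(1-\varepsilon)(t-s)-C\sigma$. By \eqref{eq:rate} and feasibility, $\sum_{k\in e}m_kA_k$ increases by at most $(1-C_3\varepsilon+C\varepsilon)(t-s)+C\sigma$. For large $C_3$, all queues are therefore at most $C\sigma$ up to $t^*$. For large $C_4$ we have $C\sigma<\varepsilon L$, and hence $t^*=T$. In particular, at most $CL$ lots are present at time $T$.

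As before, the time needed to empty the system is at most the remaining work plus the largest remaining total transport time of a lot. Given $N$ lots at time $T$, lack of memory bounds its expectation by $C(N+L\ln(2+N))$. We always have $N\le CL^2$, and $N\le CL$ with probability at least $1-L^{-1}$. Thus the conditional mean of the cycle length is at most $T+CL\ln L$. For fixed $L$, the conditional second moments are uniformly bounded. The law of large numbers for martingale differences now gives $\delta\le C_3\varepsilon+C\ln L/L$.
\end{proof}

\section{Conclusion}
For PDE-ODE production networks with positive and known transport times, loads below capacity suffice for exponential stabilization by the inflow. This holds for every topology and every non-idling dispatching rule, and one binary measurement is enough. For stochastic lots on fixed routes, the inflow still secures full throughput in the limit $h\to0$. In the worst case the convergence is exactly logarithmic, whereas exponential transport times give a power of $h$. It remains open which networks and which fixed rules, such as first-in first-out, show the logarithmic rate.

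\begin{thebibliography}{99}
\bibitem{ADR} D. Armbruster, P. Degond and C. Ringhofer, \emph{A model for the dynamics of large queuing networks and supply chains}, SIAM J. Appl. Math., 66 (2006), pp.~896--920.
\bibitem{BH} M. K. Banda and M. Herty, \emph{Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws}, Math. Control Relat. Fields, 3 (2013), pp.~121--142.
\bibitem{BC} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}, Birkh\"auser, 2016.
\bibitem{BCH} G. Bastin, J.-M. Coron and A. Hayat, \emph{Global boundary stabilization of 1d systems of scalar conservation laws}, arXiv:2604.05054, 2026.
\bibitem{BGK} V. Baumg\"artner, S. G\"ottlich and S. Knapp, \emph{Feedback stabilization for a coupled PDE-ODE production system}, arXiv:1903.11507, 2019.
\bibitem{Br94} M. Bramson, \emph{Instability of FIFO queueing networks}, Ann. Appl. Probab., 4 (1994), pp.~414--431.
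\bibitem{Br98} M. Bramson, \emph{Stability of two families of queueing networks and a discussion of fluid limits}, Queueing Systems, 28 (1998), pp.~7--31.
\bibitem{BN} T. C. Brown and M. G. Nair, \emph{A simple proof of the multivariate random time change theorem for point processes}, J. Appl. Probab., 25 (1988), pp.~210--214.
\bibitem{BMMS} C. Busch, M. Magdon-Ismail, M. Mavronicolas and P. Spirakis, \emph{Direct routing: algorithms and complexity}, Algorithmica, 45 (2006), pp.~45--68.
\bibitem{CW} J.-M. Coron and Z. Wang, \emph{Output feedback stabilization for a scalar conservation law with a nonlocal velocity}, SIAM J. Math. Anal., 45 (2013), pp.~2646--2665.
\bibitem{Cr} R. L. Cruz, \emph{A calculus for network delay, Part II: Network analysis}, IEEE Trans. Inform. Theory, 37 (1991), pp.~132--141.
\bibitem{DV} J. G. Dai and J. H. Vande Vate, \emph{The stability of two-station multitype fluid networks}, Oper. Res., 48 (2000), pp.~721--744.
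\bibitem{DGHK} P. Degond, S. G\"ottlich, M. Herty and A. Klar, \emph{A network model for supply chains with multiple policies}, Multiscale Model. Simul., 6 (2007), pp.~820--837.
\bibitem{GHK} S. G\"ottlich, M. Herty and A. Klar, \emph{Network models for supply chains}, Commun. Math. Sci., 3 (2005), pp.~545--559.
\bibitem{HN} J. M. Harrison and V. Nguyen, \emph{Some badly behaved closed queueing networks}, in Stochastic Networks, IMA Vol. Math. Appl. 71, Springer, 1995, pp.~117--124.
\bibitem{Hu} C. Humes, Jr., \emph{A regulator stabilization technique: Kumar--Seidman revisited}, IEEE Trans. Automat. Control, 39 (1994), pp.~191--196.
\bibitem{KS} P. R. Kumar and T. I. Seidman, \emph{Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems}, IEEE Trans. Automat. Control, 35 (1990), pp.~289--298.
\bibitem{LK} S. H. Lu and P. R. Kumar, \emph{Distributed scheduling based on due dates and buffer priorities}, IEEE Trans. Automat. Control, 36 (1991), pp.~1406--1416.
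\bibitem{MW} J. Musacchio and J. Walrand, \emph{Fluid limits to analyze long-term flow rates of a stochastic network with ingress discarding}, Ann. Appl. Probab., 23 (2013), pp.~1318--1354.
\bibitem{RS} A. N. Rybko and A. L. Stolyar, \emph{Ergodicity of stochastic processes describing the operation of open queueing networks}, Problems Inform. Transmission, 28 (1992), pp.~199--220.
\bibitem{We} L. M. Wein, \emph{Scheduling semiconductor wafer fabrication}, IEEE Trans. Semicond. Manuf., 1 (1988), pp.~115--130.
\end{thebibliography}

\end{document}
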